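# A Dual All-Integer Algorithm That Matches a Dual Simplex Pivot in Logarithmically Many Steps

Claude

*Autonomous unpublished manuscript*

Let an integer program be given by an integer, lexicographically dual feasible tableau, and let −D be the element on which the dual simplex method would pivot. Glover's Pseudo Primal-Dual Algorithm advances at least as far as that pivot, using up to D all-integer pivots and passing through dual infeasible tableaus. We obtain the same guarantee in polynomial time with at most 28 log₂ D + 7 all-integer pivots, in any number of variables, and never lose dual feasibility. In the worst case the order log D cannot be improved by any choice of valid cuts.

When the linear relaxation is feasible, polynomially many dual all-integer pivots also suffice to match an entire run of the dual simplex method. The lower bounds are established by example problems.

Key Words: All-integer algorithm, cutting planes, dual simplex method, Euclidean algorithm, integer programming.

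## 1. Introduction

Each major iteration of Glover's algorithm [7] keeps the tableau integer and gains at least as much as one dual simplex pivot. For this, dual feasibility is given up for a time, and as many as D pivots are made, where −D is the dual simplex pivot element. That number is exponential in the length of the data, and it is attained (Example Problem 2).

Starting from the same kind of tableau, our algorithm stays dual feasible and gains at least as much as the dual simplex pivot in at most 28 log₂ D + 7 pivots (Theorems 2 and 3). For every power of two D, there is a problem on which every all-integer method needs log₂ D + 1 pivots to do this (Theorem 5). A second construction matches the whole dual simplex run, when the relaxation is feasible, in polynomially many pivots (Theorem 4).

These results measure the cost of reaching a linear programming bound. They do not bound the number of major iterations needed to solve the integer program.

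## 2. Description of the Problem

Following [7], we maximize $x_0$ subject to

$$X=A_0-\sum_{j=1}^n A_jt_j,\qquad x_i\ge0\quad(i=1,\dots,m),$$

where $X=(x_0,\dots,x_m)$ and the matrix $A=(a_{ij})$ is integer. Initially the last $n$ rows read $x_{m-n+j}=t_j$, so $A_1,\dots,A_n$ are linearly independent. The linear program is called P1. With $X$ required to be integer it is called P2.

**Inequalities between columns are always lexicographic.** We assume lexicographic dual feasibility: $A_j>0$ for $j\ge1$. Logarithms have base 2, $\varepsilon_j$ is the $j$th unit vector, and $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.

An *all-integer pivot* replaces a nonbasic variable $t_v$ by a variable

$$s=\pm t_v+\sum_{k\ne v}q_kt_k-\kappa$$

that has integer coefficients and is nonnegative at every feasible point of P2. With the plus sign the pivot element is −1, and

$$\bar A_v=A_v,\qquad \bar A_k=A_k-q_kA_v\quad(k\ne 0,v),\qquad \bar A_0=A_0-\kappa A_v. \tag{1}$$

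We call this a *dual pivot* if $\kappa\ge0$ and $\bar A_k>0$ for all $k\ge1$. Pivots with $\kappa=0$ are allowed, as in [7], and are counted.

## 3. The Dual Simplex Algorithm and the Pseudo Primal-Dual Algorithm

Both methods choose a row $r\ge1$ with $a_{r0}<0$. If no $a_{rj}$ with $j\ge1$ is negative, the problem is infeasible. Otherwise put

$$\beta=-a_{r0},\qquad b_j=\max(0,-a_{rj}),$$

so that feasible points satisfy $b\cdot t\ge\beta$. Let $u$ minimize $A_j/b_j$ over $b_j>0$, and put $D=b_u$ and $f_j=b_j/D$. Then

$$\Gamma_j=A_j-f_jA_u>0\qquad(j\ne u). \tag{2}$$

The Dual Simplex Algorithm (DSA) pivots on $a_{ru}=-D$ and replaces $A_0$ by

$$A_0^*=A_0-(\beta/D)A_u. \tag{3}$$

The Pseudo Primal-Dual Algorithm (PPDA) pivots instead on Gomory's all-integer cuts [8]. Its first stage adds $\lfloor a_{rj}/D\rfloor A_u$ to every other column $A_j$. Its second stage repeats the following step while some nonbasic column is negative: let $s$ minimize $A_j/a_{rj}$ over $j\ge1$ with $a_{rj}>0$, subtract $\lfloor a_{rj}/a_{rs}\rfloor A_s$ from every other column, and negate $A_s$. By Theorems 2, 3 and 6 of [7], at most $D$ pivots produce a lexicographically dual feasible tableau with $\bar A_0\le A_0^*$.

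We know of no later improvement in the order of this bound. Martin [10] used a Euclidean process to build composite cuts, and Arnold and Bellmore [1] skipped patterned runs of primal pivots. Basu, Conforti, Di Summa and Jiang [2] gave a polynomial split cut algorithm for two variables.

Geometrically, we seek a unimodular subcone of a simplicial cone that contains the objective. Finiteness of such searches belongs to the theory of Perron transforms; see [6]. The construction of Bruns and von Thaden [4] reaches unimodular cones from a cone of multiplicity $D$ in $O(\log^2D)$ generations of subdivisions. Its intermediate cones, however, need not be unimodular, as all-integer pivoting requires. Oertel and Wengiel [11, Lemma 3.1] bring in coordinates in increasing order, lift a basis, and repair it by adding pairs of generators. Our method shares that pattern. Their bound is on the length of the generators, whereas ours is on the number of steps.

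## 4. The Logarithmic Dual Algorithm

Throughout a major iteration, $A_j$, $t_j$, $b$ and $\beta$ keep the meaning they had at its start. At any moment, *position* $k$ holds a nonbasic variable $p^k\cdot t-h_k$ with column $C_k$. We call $p^k$ its *form*. Initially $p^k=\varepsilon_k$ and $h_k=0$. If $C_0$ is the current constant column, then

$$\sum_{k=1}^n p^k_jC_k=A_j,\qquad C_0=A_0-\sum_{k=1}^n h_kC_k. \tag{4}$$

For a nonnegative integer vector $p$, let $\mu(p)=\min\{p_j/b_j:b_j>0\}$. Feasible points of P2 satisfy $p\cdot t\ge\mu(p)\,b\cdot t$, and hence the Chvátal–Gomory cut [5]

$$p\cdot t\ge\lceil\beta\mu(p)\rceil. \tag{5}$$

Weakening the source row in this way is suggested in section 5 of [7]. Unlike the PPDA, we always take the row as it stood when the major iteration began.

A *move* at $v$ adds $\sum_{k\ne v}q_kp^k$ to $p^v$, with integers $q_k\ge0$. It replaces $h_v$ by the larger of $h_v+\sum q_kh_k$ and $\lceil\beta\mu(p^v)\rceil$, computed for the new $p^v$. By (1) and (5), a move is a dual pivot whenever it leaves the columns $C_k$, $k\geq 1$, positive.

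For $j\ne u$ define the *excess* $e_j(k)=p^k_j-f_jp^k_u$. From (2) and (4),

$$\sum_k e_j(k)C_k=\Gamma_j. \tag{6}$$

The index $j$ is *settled* if $e_j(k)\ge0$ for all $k$. Moves preserve this property, and our aim is to settle every $j\ne u$.

Each position is *open*, *active* or *retired*. The set of open positions is $J$. Retired positions take no further part in the major iteration. For $j\in J$ put

$$G_j=C_j+\sum_{k\text{ active}}e_j(k)C_k.$$

We shall maintain, for every $j\in J$,

$$p^j=\varepsilon_j,\qquad -1<e_j(k)\le0\ \ (k\text{ active}),\qquad e_j(k)\ge0\ \ (k\text{ retired}),\qquad G_j>0. \tag{7}$$

For distinct active positions $v,k$, the move **Add**$(v,k,q)$ replaces $p^v$ by

$$p^v+qp^k+\sum_{j\in J}\lfloor-e_j(v)-qe_j(k)\rfloor\,\varepsilon_j.$$

The move **Finish**$(v,k,q)$ is the same with ceilings in place of floors, and it retires $v$.

For positive columns $Y,Z$, let $\lfloor Y/Z\rfloor$ be the largest integer $q$ with $qZ\le Y$. It will exist wherever we use it. Given a column $\tau>0$, the procedure **Merge** acts on two active positions as follows.

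> Let $v$ be the position with the smaller column and $k$ the other. If $C_v\ge\tau$, perform Add$(v,k,\lfloor C_k/C_v\rfloor)$ and repeat. Otherwise perform Finish$(v,k,\lfloor C_k/\tau\rfloor)$ and return the *survivor* $k$.

At instruction 3 below, at most two positions are active: the *leader* $u$ and the *follower* $z$. Either may be absent.

**The Logarithmic Dual Algorithm (LDA)**

1. If $a_{i0}\ge0$ for all $i\ge1$, stop with the optimal solution $A_0$. Otherwise choose $r\ge1$ with $a_{r0}<0$, periodically the least such index. If no $a_{rj}$ with $j\ge 1$ is negative, stop, since P2 is infeasible. Otherwise determine $\beta,b,u,D$.

2. Make $u$ the leader and all other positions open. Move at $u$ with $q_j=\lfloor f_j\rfloor$.

3. Retire each $j\in J$ for which $e_j(k)=0$ at all active $k$. If $J$ is now empty, return to 1 with the current tableau. Otherwise put $\tau=\frac14\min_{j\in J}G_j$. Let $I=\{j\in J:e_j(u)=0\}$ if there is a leader, and $I=J$ if not. Go to 4 if $I$ is empty, and otherwise to 5.

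4. Choose $i\in J$ with $G_i=4\tau$. Write $e_i(u)=-g/d$ in lowest terms, with $0<g<d$, and put $M=C_i+e_i(u)C_u$.

   (a) If $C_u>d^2M$, activate $i$, put $w=i$, and repeat the following until $e_i(u)=0$. If $e_i(i)>-e_i(u)$, perform Add$(i,u,q)$ with the largest $q$ that leaves $e_i(i)>0$. Otherwise perform Add$(u,i,q)$ with the largest $q$ that leaves $e_i(u)\le0$.

   (b) If $C_u\le d^2M$, put $w=u$. Position $u$ stays active, but there is no longer a leader.

   In either case, if there is no follower, make $w$ the follower. Otherwise Merge $w$ and $z$, and make the survivor the follower. Return to 3.

5. (a) If $C_i\le C_z-\tau$ for some $i\in I$, activate $i$ and Merge $i$ and $z$.

   (b) Otherwise let $I^+=\{j\in I:C_j>C_z\}$ and $I^-=I\setminus I^+$. Add $\sum_{j\in I^+}\varepsilon_j$ to $p^z$ and retire $I^+$. If $I^-$ is nonempty, let $i$ be its member with the least column. Add $p^z+\sum_{j\in I^-\setminus\{i\}}\varepsilon_j$ to $p^i$, activate $i$, retire the rest of $I^-$, and Merge $i$ and $z$.

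   The survivor of a Merge becomes the follower. Return to 3.

An execution of instruction 4 or 5 is a *round*. At instruction 5 a follower exists, because each $j\in I$ has a nonzero excess at some active position other than the leader. The major iteration may also be ended at any time after instruction 2 if all indices are settled.

The count of pivots rests on two facts. The numbers $d$ have product at most $D$. The ratio of $C_z$ to $\tau$ has a bound that grows only by powers of these numbers, and that shrinks geometrically under instruction 5(a).

### Theorems and Proofs

We first examine the individual operations. In the three lemmas we assume that (7) holds and that $C_1,\dots,C_n$ are positive when the operation begins.

**LEMMA 1.** *Activating or retiring an open position preserves (7) and the remaining $G_j$. If $q\ge0$ and $qC_v<C_k$, then* Add$(v,k,q)$ *is a dual pivot that preserves (7) and every $G_j$. If also $C_v<G_j$ for all $j\in J$, then* Finish$(v,k,q)$ *is a dual pivot that preserves (7) and lowers each $G_j$ by less than $C_v$.*

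PROOF: An open position $k\ne j$ has $e_j(k)=0$. This gives the first assertion and, with (6),

$$G_j=\Gamma_j-\sum_{k\text{ retired}}e_j(k)C_k. \tag{8}$$

The multipliers of the $\varepsilon_j$ are nonnegative by (7). Add puts each $e_j(v)$, $j\in J$, in $(-1,0]$, and Finish puts it in $[0,1)$. The claims about $G_j$ now follow from (8). The active columns remain positive because $qC_v<C_k$. The open columns then satisfy $C_j\ge G_j>0$. ∎

**LEMMA 2.** *Suppose $G_j\ge4\tau$ for all $j\in J$. Let $w,z$ be active, with $C_w,C_z\le\sigma\tau$ for a number $\sigma\ge1$. Then their Merge consists of a finite number $L$ of dual pivots, preserves (7), and lowers each $G_j$ by less than $\tau$. There is an integer $Q$, $1\le Q\le\sigma$, such that:*

*(i) The survivor's column is at most $\sigma\tau/Q$, and $F_L\le Q$. In particular $L\le2+2\log Q$.*

*(ii) If the smaller of the two columns is less than $\tau$, then $L=Q=1$. If both the smaller column and the difference of the two are at least $\tau$, then $Q\ge2$.*

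*(iii) Suppose $i\notin J\cup\{u\}$, that $|e_i(w)|,|e_i(z)|\le1$, and that $e_i(w)C_w+e_i(z)C_z\ge2\tau$. Then after the Merge, $e_i(w),e_i(z)\ge0$.*

PROOF: The Add moves run the Euclidean algorithm on the two columns $R_0>R_1$, producing remainders $R_2>R_3>\cdots$. The quotients are at most $\sigma$. No remainder vanishes, since the columns are linearly independent. We have $R_0\ge F_{\ell+1}R_\ell$ for each $\ell$, so there is a first $\ell\ge0$ with $R_{\ell+1}<\tau$. Then $L=\ell+1$, and Lemma 1 applies to all the moves.

Put $Q=\lfloor R_0/R_\ell\rfloor\ge F_L$. If $\ell=0$ then $Q=1$. Otherwise $R_\ell\ge\tau$, so $Q\le\sigma$. The survivor's column is at most $R_\ell\le R_0/Q$. Since $F_L\ge2^{(L-2)/2}$, this proves (i).

The first part of (ii) is the case $\ell=0$. For the second part we have $\ell\ge1$. Either the first quotient is at least 2, or $R_2=R_0-R_1\ge\tau$ and $\ell\ge2$. Both alternatives give $Q\ge2$.

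For (iii), write $e=e_i$. The terms $\varepsilon_j$ with $j\in J$ do not affect $e$, so the sum $e(w)C_w+e(z)C_z$ is invariant. Split each Add into single additions of one form to the other. At every step, either both excesses are nonnegative or both lie in $[-1,1]$. Indeed, if one is negative then the other is positive, and their sum is again in $[-1,1]$.

If both are nonnegative before Finish$(v,k,q)$, we are done. Otherwise $e(v)C_v<\tau$, which forces $e(k)>0$ and hence $e(v)<0$. Thus $C_k\ge e(k)C_k>2\tau$, and $q\ge2$. Since $(q+1)\tau>C_k$,

$$qe(k)>\frac{2q}{q+1}\ge1\ge-e(v).$$

The last move therefore makes $e(v)$ positive. ∎

**LEMMA 3.** *The loop in instruction 4(a) consists of at most $2\log d$ dual pivots, which preserve (7) and the $G_j$. It multiplies $p^u_u$ by $d$, and it ends with $e_i(u)=0$, $e_i(i)=1/d$ and $C_i=dM$.*

PROOF: The integers $(-de_i(u),de_i(i))$ pass from $(g,d)$ to $(0,1)$ by the Euclidean algorithm, with the last division possibly split into two moves. If there are $\ell$ divisions, then $d\ge F_{\ell+2}\ge2^{(\ell+1)/2}$. This gives the count.

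The sum $e_i(u)C_u+e_i(i)C_i$ stays equal to $M$, so finally $C_i=dM$. Here $M\ge G_i>0$, by (7) at the start of the round.

Let $p$ and $C$ be the leader's form and column before the loop. Apart from open unit vectors, the final forms are

$$p^u=\alpha p+\alpha'\varepsilon_i,\qquad p^i=\gamma p+\gamma'\varepsilon_i,$$

with nonnegative integer coefficients of determinant 1. Correspondingly $C=\alpha C_u+\gamma C_i$. From $e_i(u)=0$ we get $\alpha'/\alpha=g/d$, so $\alpha=d$. The last move added $p^i$ to $p^u$, so $\gamma\le d$. Hence $dC_u\ge C-d^2M>0$.

Both final columns are thus positive. The two columns at any earlier step are nonzero nonnegative combinations of them, and so are positive too. Lemma 1 therefore applies to each move. ∎

To follow the size of $C_z$ we introduce a number $\rho$, used only in the analysis. It starts at $4/3$, and each round replaces it by

$$\rho'=\frac{4\theta}{3Q}\,\rho. \tag{9}$$

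Here $\theta=4d$ for a round 4(a), $\theta=4d^2$ for a round 4(b), and $\theta=1$ for a round 5. The integer $Q$ comes from Lemma 2, with $Q=1$ if the round has no Merge.

**THEOREM 1.** *Every move of the LDA is a dual pivot. After the retirements at each visit to instruction 3, condition (7) holds, every index outside $J\cup\{u\}$ is settled, and $\rho\ge4/3$. If $J$ is nonempty and there is a follower, then $C_z\le\rho\tau$.*

PROOF: After instruction 2 we have $e_j(u)=\lfloor f_j\rfloor-f_j$ and $C_j\ge G_j=\Gamma_j>0$. So (7) holds. Any index retired at instruction 3 is settled, by (7).

Now assume the assertions at the start of a round. We show that Lemma 2 applies with $\sigma=\theta\rho$ and that the indices leaving $J$ become settled. For the latter, (7) lets us disregard positions that were already retired or that still hold unit vectors.

In a round 4 we have $M=G_i-e_i(z)C_z$, with the last term absent if there is no follower. Hence

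$$M\le(4+\rho)\tau\le4\rho\tau.$$

*Round 4(a).* After the loop, $C_i=dM\le\theta\rho\tau$, $e_i(u)=0$ and $e_i(i)=1/d$. If there is no follower, $i$ is settled. Otherwise

$$e_i(i)C_i+e_i(z)C_z=M+e_i(z)C_z=4\tau,$$

and Lemma 2(iii) settles $i$.

*Round 4(b).* Here $C_u\le d^2M\le\theta\rho\tau$, and $J$ does not change.

*Round 5(a).* The leader, if there is one, has $e_i(u)=0$. Thus $C_i+e_i(z)C_z=G_i\ge4\tau$, and Lemma 2(iii) settles $i$. Moreover $4\tau\le C_i\le C_z-\tau$, so Lemma 2(ii) gives

$$Q\ge2\quad\text{in every round 5(a).} \tag{10}$$

*Round 5(b).* The first move subtracts $C_z$ from larger columns. It settles $I^+$, since it raises $e_j(z)$ by 1 for $j\in I^+$. The second move subtracts $C_i$ from larger columns. Both are therefore dual pivots.

For an index $j$ that remains open, $e_j(z)$ is unchanged, the second move gives $e_j(i)=e_j(z)$, and the newly retired positions have zero excess. So (7) is preserved, and by (8) so is $G_j$.

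For $j\in I^-$, the second move gives $e_j(i)=e_j(z)+1\in(0,1]$. In terms of the columns before that move, the sum in Lemma 2(iii) is

$$(e_j(z)+1)C_i+e_j(z)(C_z-C_i)=G_j-(C_j-C_i)>3\tau,$$

because $C_z-\tau<C_i\le C_j<C_z$. The Merge thus settles all of $I^-$. Since $C_z-C_i<\tau$, it has $L=Q=1$.

In every case the new follower's column is at most $\theta\rho\tau/Q$. Each remaining $G_j$ exceeds $3\tau$, so the next threshold is at least $\frac34\tau$. This yields the bound on $C_z$ with $\rho'$ in place of $\rho$. Finally, $Q\le\theta\rho$ gives $\rho'\ge4/3$. ∎

We can now count the pivots.

**THEOREM 2.** *A major iteration of the LDA makes at most $28\log D+7$ pivots. It uses $O(mn\log 2D)$ arithmetic operations, on numbers of length polynomial in the length of its starting tableau.*

PROOF: A round 4(b) occurs at most once, and no round 4 follows it. Every other round shrinks $J$, so there are finitely many rounds.

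While there is a leader, Lemma 3 shows that $p^u_u$ is the product of the earlier numbers $d$. If this product divides $D$, then the denominator of $e_i(u)=p^u_i-b_ip^u_u/D$ divides $D/p^u_u$. By induction, the product of all the numbers $d$ divides $D$. Each is at least 2, so the number $\nu$ of rounds 4 is at most $\log D$.

The set $I$ is empty at the first visit to instruction 3 and after each round 5(b). Hence there are at most $\nu$ rounds 5(b).

Multiply (9) over all rounds. Since the final $\rho$ is at least the initial one,

$$\prod_{\text{rounds }4}Q\ \prod_{\text{rounds 5(a)}}\frac{3Q}{4}\ \le\ \prod_{\text{rounds }4}\frac{16}{9}\theta\ \le\ 2D^4. \tag{11}$$

For the last step, $\frac{16}{9}\theta\le8d\le d^4$ in a round 4(a), and $\frac{16}{9}\theta\le8d^2\le2d^4$ in the round 4(b).

A round 4 makes at most $2\log d+2+2\log Q$ moves, and a round 5(b) at most 3. By (10) and Lemma 2(i), a round 5(a) makes at most $\frac{21}{4}\log(3Q/4)$ moves. To check this, use $L\le3$ when $Q=2$, and $L\le2+2\log Q$ when $Q\ge3$. Including instruction 2 and applying (11), the total is at most

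$$1+2\log D+5\nu+\tfrac{21}{4}(1+4\log D)\le28\log D+7.$$

Every round other than 4(b) makes a move. Each move, and each visit to instruction 3, costs $O(mn)$ operations.

It remains to bound the numbers. By (9), (10) and the second inequality in (11), $\theta\rho\le3D^4$ throughout. So the argument $q$ of every Add and Finish is at most $3D^4$. The largest of the numbers $p^k_u$ and $|e_j(k)|$ equals 1 after instruction 2, and each later move multiplies it by at most $1+3D^4$. The forms thus have polynomial length. All our cuts hold at $t=\beta\varepsilon_u$, so $0\le h_k\le\beta p^k_u$. Cramer's rule applied to (4) now bounds the columns. ∎

Next we show that these pivots achieve the advance guaranteed for the PPDA.

**THEOREM 3.** *Started from the same tableau and row $r$ as the DSA, a major iteration of the LDA ends with $C_0\le A_0^*$.*

PROOF: At the end every index is settled, so $\mu(p^k)=p^k_u/D$ for all $k$. Hence $h_k\ge\beta p^k_u/D$ at every position where a move was made, including $u$. At the other positions both sides are zero. By (4) and the positivity of the columns,

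$$C_0=A_0-\sum_kh_kC_k\le A_0-\frac\beta D\sum_kp^k_uC_k=A_0^*.\qquad∎$$

Finiteness follows by the usual lexicographic argument [7, 8].

**COROLLARY.** *If P2 is feasible, the LDA finds an optimal solution in finitely many pivots.*

PROOF: The constant columns at instruction 1 are integer and strictly decreasing. Suppose there are infinitely many, and let $i$ be the first row whose entry is not eventually constant. Then $a_{i0}\to-\infty$. Also $i\ge1$, because any feasible solution bounds $a_{00}$ from below.

Thus some major iteration has $r\le i$ after the rows before $i$ have become constant. There $A_0^*<A_0$, although the entry of $A_0^*$ in row $r$ is $0>a_{r0}$. So these columns first differ in a row before $r$. By Theorem 3 the iteration changes a row before $r$, a contradiction. ∎

If the cuts may use all the rows, the single DSA pivot can be replaced by the entire run. The construction uses the Hermite normal form, whose connection with cutting planes appears in [3]. Columns are brought in one at a time, in the manner of Kannan and Bachem [9]. We use the facts that Hermite normal forms [9] and optimal solutions of linear programs [12] can be computed in polynomial time.

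**THEOREM 4.** *Suppose P1 is feasible, and let $X^*$ be its lexicographically greatest solution, at which the DSA stops. Let $\Delta$ be the largest absolute subdeterminant of the initial matrix $(A_1,\dots,A_n)$. Then one can compute in polynomial time $O(n^2+n\log\Delta)$ dual pivots that lead from the initial tableau to one with $C_0\le X^*$.*

PROOF: Until the last step we use only variables $p\cdot t$ with $p$ nonnegative. These are valid and leave $C_0$ unchanged.

Call a lattice basis *echelon* if its columns are positive and have their leading entries in different rows. We list its columns in the order of those rows. Two echelon bases of one lattice differ by adding multiples of later columns to earlier ones. Equivalently, multiples of earlier forms are added to later forms.

Let $Y$ be the set of integer vectors $y$ with all $|y_l|\le\Delta$ and $\sum y_lA_l>0$. It contains the unit vectors. For $j\le n$, the Hermite normal form gives an echelon basis of the lattice generated by $A_1,\dots,A_j$. Let its forms be $g^1,\dots,g^j$, and put

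$$p^k=g^k+N(p^1+\dots+p^{k-1}),\qquad N=n\Delta\max_{k,l}|g^k_l|.$$

These forms define an echelon basis $S_j$ of polynomial length. If $y\in Y$ is supported on the first $j$ coordinates, the first nonzero $g^k\cdot y$ is a positive integer, and all $|g^k\cdot y|\le N$. By induction on $k$, all $p^k\cdot y\ge0$. In particular the forms of $S_j$ are nonnegative.

To pass from $S_{j-1}$ to $S_j$, start with $T=A_j$. While $T$ has the same leading row as a column $H$ of $S_{j-1}$, run the Euclidean algorithm on the pair until one of them vanishes in that row. That column becomes the new $T$. Each division subtracts the largest multiple that leaves a positive column, so it is a dual pivot with a nonnegative multiplier.

Let $a,a'$ be the leading entries of $H,T$. The run takes $O(1+\log a)$ pivots, and it transforms the pair by unimodular matrices with entries at most $\max(a,a')$ in absolute value. The new $T$ is $\pm(aT-a'H)/\gcd(a,a')$, so its maximum norm has grown by a factor at most $2\|H\|_\infty$. Each $H$ is met at most once, so all lengths remain polynomial.

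The leading entries of $S_{j-1}$ have product at most $\Delta$, since up to sign that product is a minor of $(A_1,\dots,A_{j-1})$. We therefore reach an echelon basis in $O(j+\log\Delta)$ pivots. Now replace its forms, last to first, by those of $S_j$. Each replacement is a dual pivot, because it changes only earlier columns by multiples of a later one.

In this way we reach $S_n$ in $O(n^2+n\log\Delta)$ pivots. Compute the point $t^*$ belonging to $X^*$ by at most $m+1$ linear programs. By Cramer's rule, the cone of feasible directions at $t^*$ is generated by nonzero integer vectors with entries at most $\Delta$ in absolute value. They lie in $Y$, because $X^*$ is lexicographically greatest. Hence $p^k\cdot t\ge\lceil p^k\cdot t^*\rceil$ is valid for P2. Pivot on these $n$ cuts. Then (4) gives $C_0\le X^*$. ∎

## 5. Example Problems and Comments

The first two problems compare the LDA with the PPDA. The last two give lower bounds for all sequences of all-integer pivots, whatever valid cuts they use and whether or not the intermediate tableaus are dual feasible.

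**EXAMPLE PROBLEM 1.** Maximize $-t_1-28t_2$ subject to $x_1=-98+t_1+45t_2\ge0$ and $t\ge0$.

This is the third example of [7], where one major iteration of the PPDA takes nearly thirty pivots. Here $u=2$ and $D=45$. Instruction 2 changes nothing, and a round 4(b) makes position 2 the follower. A round 5(a) then pivots on $t_1+27t_2\ge59$ and on $t_1+28t_2\ge61$:

$$\begin{pmatrix}0&1&28\\-98&-1&-45\\0&-1&0\\0&0&-1\end{pmatrix}\to
\begin{pmatrix}-59&1&1\\-39&-1&-18\\59&-1&27\\0&0&-1\end{pmatrix}\to
\begin{pmatrix}-61&0&1\\-3&17&-18\\5&-28&27\\2&1&-1\end{pmatrix}.$$

Index 1 is now settled, and $-61$ is below the DSA value $-2744/45$. Up to the order of columns, this is the Tableau 2′ that Glover obtains by inspecting the example. The longer iteration of the PPDA reaches $-64$. Thus the two algorithms share a guarantee, but the LDA need not advance as far as the PPDA on a given problem.

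**EXAMPLE PROBLEM 2.** For $D\ge2$ and $\beta\ge1$, maximize $-2t_1-(2D-1)t_2$ subject to $x_1=-\beta+t_1+Dt_2\ge0$ and $t\ge0$.

After $h$ pivots of the PPDA, put $g=D-h$. The two nonbasic columns then begin with $(1-2g,\,g)$ and $(2g+1,\,-g-1)$. This holds for $h=1$, and it follows by induction from $\lfloor(-g-1)/g\rfloor=-2$ for $g\ge1$. Dual feasibility returns only at $g=0$, so the PPDA makes exactly $D$ pivots.

**EXAMPLE PROBLEM 3.** Let $b=(1,2,4,\dots,2^{n-1})$ and $D=2^{n-1}$. Take the rows

$$x_0=-b\cdot t,\qquad x_j=D-t_j\ \ (1\le j<n),\qquad x_n=b\cdot t-D,\qquad x_{n+j}=t_j\ \ (1\le j\le n).$$

Here $r=u=n$, and $A_0^*$ is the value of $X$ at $t=\varepsilon_n$.

**THEOREM 5.** *In Example Problem 3, every sequence of all-integer pivots that ends in a lexicographically dual feasible tableau with $C_0\le A_0^*$ has at least $\log D+1$ pivots.*

PROOF: Write the final tableau as $X=C_0-\sum C_ks_k$. The point $\varepsilon_n$ is feasible for P2 and $C_0\le X(\varepsilon_n)$. So every $s_k$ vanishes there, and none of them is $t_n$.

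Suppose $s_k=t_j$ for some $j<n$. The point $t'=2^{n-j}\varepsilon_j$ is feasible, and

$$X(\varepsilon_n)-X(t')=\sum_l s_l(t')C_l$$

vanishes in rows $0,\dots,j-1$. The columns are positive, their coefficients are nonnegative, and $s_k(t')>0$. Hence $C_k$ also vanishes in those rows.

Now $C_k=\sum y_lA_l$, where the integer vector $y$ is the change in $t$ when $s_k$ alone increases by 1. Thus $y_j=1$. Rows $1,\dots,j-1$ give $y_1=\dots=y_{j-1}=0$. Row 0 then says that $2^{j-1}$ is a multiple of $2^j$, which is false.

All $n=\log D+1$ original nonbasic variables have therefore been replaced. ∎

The preceding problem uses ties in the objective row and a growing number of variables. A logarithmic lower bound needs neither.

**EXAMPLE PROBLEM 4.** Put $g_0=(0,1)$, $g_1=(1,0)$ and $g_{i+2}=g_i+g_{i+1}$. For $k\ge1$ let $b=g_{2k}$ and $c=g_{2k+1}$. Maximize $-c\cdot t$ subject to $x_1=b\cdot t-b_1b_2\ge0$ and $t\ge0$. Here $D\le F_{2k}<3^k$.

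**THEOREM 6.** *In Example Problem 4, at least $k>\log_3D$ all-integer pivots are needed to reach a tableau with $\bar a_{01},\bar a_{02}\ge0$ whose value $\bar a_{00}$ is at most that given by the DSA pivot.*

PROOF: Let $j$ be the index other than $u$. The DSA moves to the feasible integer point $t^*=b_j\varepsilon_u$. The final forms satisfy $c=\bar a_{01}p^1+\bar a_{02}p^2$.

Each final variable with $\bar a_{0l}>0$ must vanish at $t^*$. It is nonnegative at the feasible points $b_u\varepsilon_j$ and $t^*+\varepsilon_u$, so its form lies in $\operatorname{cone}(b,\varepsilon_j)$. Since $c$ is a positive combination of such forms, one of them lies in $\operatorname{cone}(b,c)$.

We finish with the classical argument for Farey neighbors. Put $W_i=\operatorname{cone}(g_i,g_{i+1})$. In the lattice basis $g_i,g_{i+1}$, every nonzero integer vector of $W_{i+2}$ has two positive coordinates. Its determinant with an integer vector whose coordinates have opposite signs is at least 2 in absolute value.

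Consequently, if one form of a tableau lies in $\pm W_{i+2}$, then both lie in $\pm W_i$. The preceding tableau shares one of them, and so has a form in $\pm W_i$. The final tableau has a form in $W_{2k}$, while the initial tableau has none in $\pm W_2$. At least $k$ pivots lie between them. ∎

By Theorems 2, 3 and 5, the worst-case number of all-integer pivots needed to match a dual simplex pivot of magnitude at most $D$ lies between $\lfloor\log D\rfloor+1$ and $28\log D+7$. We have not tried to make the constant 28 small, and the best constant remains open.
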